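# A SHORT PROOF OF BOOTSTRAP CONSISTENCY FOR THE SYNTHETIC LEARNER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Synthetic Learner of Viviano and Bradic tests for a treatment effect by comparing a time series with a weighted combination of machine-learning predictions. Their main theorem asserts that the circular block bootstrap is consistent for the test statistics, and their proof uses empirical processes and the functional delta method. We give a self-contained proof from two moment bounds, a Taylor expansion and Lyapunov's central limit theorem. No bootstrap theorem and no limit theorem for dependent data is quoted, and the admissible block lengths widen from $O(\sqrt n)$ to $o(n)$. The theorem as printed is false: it needs a non-degeneracy condition and a centering that matches the resampling scheme. We prove the corrected statement and give counterexamples showing why it must be corrected.

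**Keywords:** Synthetic Control, Block Bootstrap, Mixing Processes, Expert Aggregation.

## 1. Introduction

This paper concerns inference on a policy applied to one unit observed over time. Viviano and Bradic (2019), henceforth VB, train several learners on an initial sample and weight them on the remaining pre-treatment dates. They form a statistic $\mathcal T$ from the post-treatment prediction errors. Their Theorem 3.1 states that its block bootstrap version $\mathcal T^*$ satisfies

$$\sup_x\big|\mathbb P^*(\mathcal T^*-\mathcal T\le x)-\mathbb P(\mathcal T-\mathbb E\mathcal T\le x)\big|=o_p(1), \tag{1}$$

where $\mathbb P^*$ is probability given the data.

Our proof starts from one observation. After averaging over both the data and the resampling, the bootstrap sample obeys the same second-moment bound as the data, around the same *population* mean. A single Taylor expansion at a non-random point therefore linearizes both $\mathcal T$ and $\mathcal T^*$. Its error is small in $L^1$, so it also controls their expectations. Only one scalar sum remains. In the bootstrap sample it consists of independent blocks, and we compute its variance directly.

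Statement (1) cannot be proved exactly as printed, because it fails even for coin tosses. We prove

$$\sup_x\big|\mathbb P^*(\mathcal T^*-\mathbb E^*\mathcal T^*\le x)-\mathbb P(\mathcal T-\mathbb E\mathcal T\le x)\big|=o_p(1) \tag{2}$$

for both of VB's statistics and their three kinds of weights, provided the statistic is not degenerate. We obtain (1) itself for exponential and Least Squares weights when the two periods are resampled separately. Section 3.1 lists the differences from VB's hypotheses.

**1.1. Related work.** The only earlier proof we know is VB's, which adapts Lunde and Shalizi (2017). It combines a joint limit theorem for two empirical processes, a block bootstrap theorem for VC classes, and the bootstrap functional delta method (Kosorok, 2008, Theorems 11.26 and 12.1). It also needs Hadamard differentiability of integration against functions of bounded Hardy–Krause variation. We use none of these. The centering in (2) is the customary one and already appears in Lunde and Shalizi (2017, equation (4)). Our comments on VB refer to the arXiv preprint; we have not examined the revised journal version of 2023.

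The block bootstrap goes back to Künsch (1989), and its circular form to Politis and Romano (1992). Reducing a statistic to finitely many averages is the smooth function model (Hall, 1992; Lahiri, 2003). Consistency for the mean under weak conditions is due to Radulović (1996). Tewes, Politis and Nordman (2019) reduce it to convergence of the block variance and a Lindeberg condition, and Lemma A.3 follows this classical pattern.

The fourth-moment count and the blocking method of Bernstein (1927) can be found in Billingsley (1995, Section 27). Linearizing a recursion around its mean path is standard in stochastic approximation (Benveniste, Métivier and Priouret, 1990). The failure of the bootstrap for a squared mean at zero is due to Babu (1984); see also Chen and Fang (2019). We claim none of these devices. Our contribution is to assemble them into a short complete argument and to correct the statement.

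**1.2. Organization.** Section 2 describes the procedure. Section 3 states the results, and Section 4 comments on them. Appendix A contains the whole proof of the theorem. Appendix B proves the counterexamples and a corollary on the size of the test.

## 2. Methodology

**2.1. Test statistics.** Learners $\hat{\mathbf g}=(\hat g_1,\dots,\hat g_p)^\top$ are trained on dates $t\le0$, which generate the $\sigma$-field $\mathcal F_0$. Treatment starts after $T_0$ and observation ends at $T_+$. Let $Y_t^o$ be the outcome with the null hypothesis imposed, and let $X_t$ be the covariates.

Delete the $m$ carry-over dates following $T_0$ and number the remaining dates $1,\dots,n$, where $n=T_+-m$. Put

$$G_t=\hat{\mathbf g}(X_t),\quad W_t=(Y_t^o,G_t),\quad I_0=\{1,\dots,T_0\},\quad I_1=\{T_0+1,\dots,n\},\quad T_m=|I_1|.$$

For weights $\hat w$ computed on $I_0$, define

$$\hat\theta_S=\frac1{T_m}\sum_{t\in I_1}(Y_t^o-\hat w^\top G_t)^2,\qquad \hat\theta_A=\Big(\frac1{T_m}\sum_{t\in I_1}(Y_t^o-\hat w^\top G_t)\Big)^2 .$$

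The statistics for the sharp and the average null are $\mathcal T_S=\sqrt{T_m}\,\hat\theta_S$ and $\mathcal T_A=T_m\hat\theta_A$. We write $(\mathcal T,\hat\theta)$ for either pair. Deterministic rescaling does not affect (1) or (2).

**2.2. Weights.** Given a loss $l$ and a rate $\eta>0$, there are three choices.

(*Least Squares*) $\hat w$ is a measurable minimizer of $\sum_{t\in I_0}(Y_t^o-w^\top G_t)^2$.

(*Exponential Weights*) $\hat w_j$ is proportional to $\exp\{-\eta\sum_{t\in I_0}l(Y_t^o,G_{tj})\}$, and the weights sum to one.

(*Potential Weights*) For a potential $\phi$, let $w_j(r)=\phi'(r_j)/\sum_i\phi'(r_i)$ for $r\in\mathbb R^p$. Then $\hat w=w(r_{T_0})$, where the scaled regret vector follows

$$r_0=0,\qquad r_t=r_{t-1}+\eta\,h(r_{t-1},W_t),\qquad h_j(r,(y,g))=l(y,w(r)^\top g)-l(y,g_j).$$

**2.3. Resampling.** The *pooled* scheme wraps $\{1,\dots,n\}$ into one circle. This is Algorithm 3 of VB. The *split* scheme wraps $I_0$ and $I_1$ into two circles. It matches equation (20) in VB's proof, which centers each resampled period at its own empirical measure. We treat both schemes together.

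Cut each circle $J$ into consecutive blocks $K$ of length $b$, the last possibly shorter. For each block draw an independent uniform rotation $u_K$ of its circle, and set

$$W_t^*=W_{t\oplus u_K},\qquad t\in K,$$

where $\oplus$ is addition around $J$. This is the circular block bootstrap. Starred quantities, including the weights, are computed from $W^*$.

## 3. Theoretical Analysis

**3.1. Hypothesis testing.** We keep $p$ and $m$ fixed and let $T_+\to\infty$ with $T_0/T_+\to\lambda\in(0,1)$. Probabilities are taken under the null and, as in VB's proof, conditionally on $\mathcal F_0$. The suprema in (1) and (2) are bounded, so their convergence to zero given $\mathcal F_0$ implies their unconditional convergence.

**Assumption 1.** The sequence $(Y_t^o,X_t)_{t\ge1}$, before deletion of dates, is strictly stationary and $\beta$-mixing with $\sum_k(k+1)^2\beta(k)<\infty$. The outcome and the learners are bounded.

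**Assumption 2.** The weights are those of Section 2.2, with $\eta\propto1/T_+$. For exponential weights the losses $l(Y_t^o,G_{tj})$ are bounded. For potential weights, $r\mapsto w(r)$ is a continuously differentiable map into the simplex, and $l(y,x)$ and $\partial_xl(y,x)$ are continuous.

These correspond to Assumptions 2–4 of VB. The last sentence is our precise reading of their "Hadamard differentiable potential function". It holds for quadratic loss whenever $\phi\in C^2$ and $\phi'>0$. We do not treat rougher potentials, or a rate that changes during the recursion.

Least Squares weights are unbounded, and $\mathbb E\mathcal T$ can then be infinite. For these weights only, $\hat\theta$ and $\hat\theta^*$ are capped *inside expectations* at any constant above the probability limit of $\hat\theta$. The statistics themselves are unchanged.

The following condition is absent from VB.

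**Assumption 3.** $\liminf_n\sqrt n\,\mathbb E|\hat\theta-\mathbb E\hat\theta|>0$.

It is equivalent to the first-order variance of $\sqrt n\,\hat\theta$ staying away from zero; see Section A.3.

**Theorem 3.1.** *Let Assumptions 1–3 hold, and let $b\to\infty$ with $b/T_+\to0$. For $\mathcal T=\mathcal T_S$ and for $\mathcal T=\mathcal T_A$:*

*(i) statement (2) holds under either scheme and for all three kinds of weights;*

*(ii) statement (1) holds under the split scheme for exponential and Least Squares weights.*

*Without Assumption 3, both conclusions hold in Lévy distance when $\mathcal T$ is rescaled to $\sqrt n\,\hat\theta$.*

**3.2. Why the statement must be corrected.** The next result accounts for the centering, Assumption 3, the cap and the conditioning.

**Proposition 3.2.** *For each of the following there is an example satisfying VB's hypotheses and Assumptions 1 and 2.*

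*(a) Under the pooled scheme, (1) fails for both statistics and every kind of weights, although Assumption 3 holds.*

*(b) Under the split scheme, (1) fails for potential weights, although Assumption 3 holds.*

*(c) Without Assumption 3, both (1) and (2) fail under both schemes. This occurs for each statistic.*

*(d) For Least Squares weights without the cap, $\mathbb E\mathcal T=\infty$.*

*(e) If the law of $\mathcal T-\mathbb E\mathcal T$ is not taken conditionally on $\mathcal F_0$, both (1) and (2) fail.*

**3.3. Size of the test.** VB reject when $\mathcal T$ exceeds the $(1-\alpha)$-quantile $\hat q_{1-\alpha}$ of the bootstrap law of $\mathcal T^*$ under the pooled scheme. Despite Proposition 3.2(a), this test is valid.

**Corollary 3.3.** *Under the conditions of Theorem 3.1, $\limsup_n\mathbb P(\mathcal T>\hat q_{1-\alpha})\le\alpha$ for every $\alpha\in(0,1/2)$.*

The inequality can be strict. In the example for Proposition 3.2(a), the nominal 5% test has limiting size close to 1%.

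## 4. Discussion

Once the learners are fixed, the test depends to first order on one bounded scalar sum, so no uniformity over a function class is needed. That sum also explains the centering. Resampling averages the influence of an observation over all positions on its circle. Hence $\mathcal T$ can replace $\mathbb E^*\mathcal T^*$ when all positions on a circle have the same influence. Pooling breaks this symmetry because the two periods play different roles. Potential weights break it because they depend on the order of the observations.

# Supplementary Materials

## Appendix A. Theorem 3.1

### A.1 Definitions

Throughout, $C$ denotes a constant independent of $n$, and $\|\cdot\|$ is the $L^2$ norm. The expectation $\mathbb E$ averages over both the data and the rotations. We take $n$ so large that $2b\le|J|$ for each circle $J$.

The coefficient $\beta(k)$ is the largest total variation distance between the joint law of a past and a future $k$ dates apart and the product of their laws. Set $\beta(0)=1$. Let $Z$ and $Z'$ be bounded, possibly complex, functions of $(W_s)_{s\le t}$ and $(W_s)_{s\ge t+k}$. Integrating $ZZ'$ against the difference of the two laws gives

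$$|\mathbb E ZZ'-\mathbb EZ\,\mathbb EZ'|\le2\beta(k)\,\|Z\|_\infty\|Z'\|_\infty . \tag{3}$$

Deleting dates only lengthens gaps, so it preserves (3).

We use Lyapunov's theorem (Billingsley, 1995, Theorem 27.3) in the following form. Suppose each row of an array consists of independent centered variables, the sum of the variances tends to $\sigma^2$, and the sum of the fourth moments tends to $0$. Then the row sums converge in law to $N(0,\sigma^2)$. For $\sigma=0$ this follows from Chebyshev's inequality.

**Definition A.1.** *Scores* are non-random functions $f_1,\dots,f_n$, which may depend on $n$, such that $|f_t(W_1)|\le C$ and $\mathbb Ef_t(W_1)=0$. For given scores we write

$$S=n^{-1/2}\sum_tf_t(W_t),\qquad S^*=n^{-1/2}\sum_tf_t(W_t^*),\qquad\sigma_n^2=\mathbb ES^2 .$$

### A.2 Auxiliary Lemmas

**Lemma A.1** (Moments). *For any scores:*

*(a) $\mathbb E\big(\sum_{t\in I}f_t(V_t)\big)^2\le C|I|$ for every set $I$, both for $V=W$ and for $V=W^*$;*

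*(b) $\mathbb E\big(\sum_{t\in I}f_t(W_t)\big)^4\le C|I|^2$ for every interval $I$.*

*The constants depend on the scores only through their bound.*

*Proof.* (a) Write $V_t=W_{\tau_t}$, where the indices $\tau_t$ are independent of the data. By (3), the left side is at most $C\sum_{s,t\in I}\mathbb E\beta(|\tau_s-\tau_t|)$. For $V=W$ this is at most $C|I|$.

For $V=W^*$, fix $s$. The dates $t$ in the block of $s$ have distinct $\tau_t$, so together they contribute at most $2\sum_k\beta(k)$. Every other $\tau_t$ is uniform on its circle and independent of $\tau_s$, so it contributes at most $C/n$. Summing over $s$ proves (a).

(b) Take $t_1\le t_2\le t_3\le t_4$ with successive gaps $i,j,k$. Apply (3) at the largest gap and, if that is the middle gap, also within each pair. This gives

$$\Big|\mathbb E\prod_{\nu=1}^4f_{t_\nu}(W_{t_\nu})\Big|\le C\beta(\max(i,j,k))+C\beta(i)\beta(k).$$

At most $3(d+1)^2$ triples of gaps have maximum $d$. The total is therefore at most $C|I|\sum_d(d+1)^2\beta(d)+C|I|^2(\sum_k\beta(k))^2$. □

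**Lemma A.2** (Linearization). *There are constants $\theta_n$ and scores $f_t$ such that*

$$\sqrt n(\hat\theta-\theta_n)=S+R,\qquad\sqrt n(\hat\theta^*-\theta_n)=S^*+R^*,\qquad\mathbb E|R|+\mathbb E|R^*|\to0 .$$

*For exponential and Least Squares weights, $f_t$ depends on $t$ only through the period containing $t$. For Least Squares weights the expansion concerns the capped statistics, and the probability that the cap is active tends to zero.*

*Proof.* Let $V$ be either $W$ or $W^*$, and compute $\hat w$ and $\hat\theta$ from $V$. The constants and scores constructed below are the same in both cases.

Let the vector $U(y,g)$ list the coordinates of $(y,g)$, their products of degree two and, if a loss is used, the losses $l(y,g_j)$. Put $\mu=\mathbb EU(W_1)$ and

$$\Delta_i=|I_i|^{-1}\sum_{t\in I_i}U(V_t)-\mu,\qquad\Delta=(\Delta_0,\Delta_1).$$

Lemma A.1(a) gives $\mathbb E|\Delta|^2\le C/n$. Expanding the square shows that $\hat\theta$ is a polynomial in $(\hat w,\Delta_1)$.

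*Exponential and Least Squares weights.* Exponential weights are smooth functions of $\Delta_0$, uniformly in $n$ because $\eta T_0$ is bounded.

For Least Squares, retain a maximal set of learners that is linearly independent in $L^2$. For small $\Delta_0$ their sample Gram matrix is invertible, so their weights are smooth in $\Delta_0$. Every Least Squares solution then gives the same predictions almost surely.

In both cases $\hat\theta=H_n(\Delta)$ whenever $\Delta$ lies in a fixed small ball around $0$. On this ball $H_n$ and its first two derivatives are bounded uniformly in $n$, and the cap is inactive. Outside the ball, $\hat\theta$ is bounded and $|\Delta|$ is bounded below. Hence, in all cases,

$$|\hat\theta-H_n(0)-\nabla H_n(0)^\top\Delta|\le C|\Delta|^2 .$$

Write $\nabla H_n(0)=(a_0,a_1)$. The lemma follows with $\theta_n=H_n(0)$ and

$$f_t=\frac n{|I_i|}\,a_i^\top(U-\mu),\qquad t\in I_i. \tag{4}$$

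*Potential weights.* Let $\bar h(r)=\mathbb Eh(r,W_1)$. Define the mean path by $\rho_0=0$ and $\rho_t=\rho_{t-1}+\eta\bar h(\rho_{t-1})$. Since $h$ is bounded, $r_t$ and $\rho_t$ stay in a fixed cube. There the Jacobian $\partial h$ with respect to $r$ is bounded and uniformly continuous.

With $e_t=r_t-\rho_t$ and $\xi_t=h(\rho_{t-1},V_t)-\bar h(\rho_{t-1})$, we have

$$e_t-e_{t-1}=\eta\xi_t+\eta\,[h(r_{t-1},V_t)-h(\rho_{t-1},V_t)]. \tag{5}$$

Lemma A.1(a) gives $\|e_t-e_s\|\le Cn^{-1}\big(\sqrt{t-s}+\sum_{s\le i<t}\|e_i\|\big)$. Apply Gronwall's inequality with $s=0$ and substitute the result back:

$$\|e_t\|\le Cn^{-1/2},\qquad\|e_t-e_s\|\le C\sqrt{t-s}/n . \tag{6}$$

Put $A_t=\partial\bar h(\rho_{t-1})$ and $\Xi_t=\partial h(\rho_{t-1},V_t)-A_t$. The bracket in (5) equals $(A_t+\Xi_t)e_{t-1}+\delta_t$, where $|\delta_t|\le\epsilon|e_{t-1}|+C_\epsilon|e_{t-1}|^2$ for every $\epsilon>0$. Thus $\max_t\mathbb E|\delta_t|=o(n^{-1/2})$. Solving (5) yields

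$$e_{T_0}=\eta\sum_{t\in I_0}Q_t(\xi_t+\Xi_te_{t-1}+\delta_t),\qquad Q_t=(\mathrm{Id}+\eta A_{T_0})\cdots(\mathrm{Id}+\eta A_{t+1}).$$

The matrices $Q_t$ are bounded and non-random. To bound the middle term, cut $I_0$ into $O(\sqrt n)$ intervals $(s,s+L]$ with $L\le\sqrt n$. On each of them, Lemma A.1(a) and (6) give

$$\mathbb E\Big|\sum_tQ_t\Xi_te_{t-1}\Big|\le\Big\|\sum_tQ_t\Xi_t\Big\|\,\|e_s\|+C\sum_t\|e_{t-1}-e_s\|\le Cn^{-1/4}.$$

So the middle term contributes $O(n^{-3/4})$, and $e_{T_0}=\eta\sum_tQ_t\xi_t+o(n^{-1/2})$ in $L^1$.

Finally, $\hat\theta$ is a fixed $C^1$ function of $(r_{T_0},\Delta_1)$, which ranges over a compact set. Let $\theta_n$ and $(a_0,a_1)$ be its value and gradient at $(\rho_{T_0},0)$. As for $\delta_t$, the Taylor remainder is $o(n^{-1/2})$ in $L^1$. The lemma follows with the scores (4) on $I_1$ and

$$f_t=n\eta\,a_0^\top Q_t\big(h(\rho_{t-1},\cdot)-\bar h(\rho_{t-1})\big),\qquad t\in I_0. \tag{7}$$

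□

**Lemma A.3** (Normal limits). *Fix any scores. Every subsequence has a further subsequence along which $\sigma_n\to\sigma<\infty$, the law of $S$ converges to $N(0,\sigma^2)$, and almost surely so does the $\mathbb P^*$-law of $S^*-\mathbb E^*S^*$.*

*Proof.* By Lemma A.1(a), $\sigma_n$ is bounded, so we may assume $\sigma_n\to\sigma$. If $\{1,\dots,n\}$ is cut into $N$ intervals $K$, at most $Nk$ pairs of dates at lag $k$ are separated. By (3) and $\sum_kk\beta(k)<\infty$,

$$\Big|\sigma_n^2-\frac1n\sum_K\mathbb E\Big(\sum_{t\in K}f_t(W_t)\Big)^2\Big|\le\frac{CN}n . \tag{8}$$

*The data.* Take $N=O(\sqrt n)$ intervals of length at most $\sqrt n$. In each, replace the last $\ell=\lceil n^{1/4}\rceil$ scores by zero, or all of them if there are fewer. By Lemma A.1(a) this changes $S$ by $O(n^{-1/8})$ in $L^2$.

By (3), the characteristic function of the new sum differs from that of a sum of independent copies of its $N$ pieces by at most $2N\beta(\ell)\le C\ell^2\beta(\ell)\to0$. The variances of the pieces sum to $\sigma^2+o(1)$ by (8). Their fourth moments sum to $O(n^{-1/2})$ by Lemma A.1(b). Lyapunov's theorem gives the limit of $S$.

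*The bootstrap sample.* Return to the original scores and the $O(n/b)$ resampling blocks. For a block $K$ on a circle $J$, put $B_K(u)=\sum_{t\in K}f_t(W_{t\oplus u})$. Given the data, $S^*=n^{-1/2}\sum_KB_K(u_K)$ has independent terms, so

$$\operatorname{Var}^*S^*=\frac1n\sum_K\big\{M_K-(\mathbb E^*B_K(u_K))^2\big\},\qquad M_K=\frac1{|J|}\sum_uB_K(u)^2 .$$

Each arc $K\oplus u$ is a union of at most two intervals, so Lemma A.1(b) gives

$$\mathbb EB_K(u)^4\le Cb^2 . \tag{9}$$

We need three estimates.

1. $\mathbb EM_K=\mathbb EB_K(0)^2+O(1)$. After any rotation, a pair of dates in $K$ at lag $k$ has the stationary lag-$k$ law, unless it straddles the seam of the circle or the deleted dates. At most $2k$ pairs do so. Since $2b\le|J|$, each of them changes the second moment by at most $C\beta(k)$.

2. $\operatorname{Var}M_K\le Cb^3/n$. There are $O(nb)$ pairs $(u,u')$ for which one arc crosses the seam or the two arcs are within distance $b$. For these, (9) bounds the covariance of $B_K(u)^2$ and $B_K(u')^2$ by $Cb^2$. For each $d>b$, at most $2n$ of the remaining pairs are at distance $d$, and (3) bounds their covariance by $Cb^4\beta(d)\le Cb^2d^2\beta(d)$. Sum and divide by $|J|^2$.

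3. $\mathbb E(\mathbb E^*B_K(u_K))^2\le Cb^2/n$. This follows from Lemma A.1(a), because $\mathbb E^*B_K(u_K)=\sum_{t\in K}|J|^{-1}\sum_{s\in J}f_t(W_s)$.

Together with (8), these give

$$\mathbb E\big|\operatorname{Var}^*S^*-\sigma_n^2\big|\le C\Big(\frac1b+\sqrt{\frac bn}\Big)\to0 .$$

By (9), the sum of the conditional fourth central moments of the terms of $S^*$ has expectation $O(b/n)$. Pass to a subsequence along which both quantities tend to zero almost surely, and apply Lyapunov's theorem under $\mathbb P^*$. □

### A.3 Proof of the theorem

*Proof of Theorem 3.1.* By Lemma A.2, the cap changes the distribution functions in (1) and (2) by $o_p(1)$ uniformly. We may therefore work with the capped statistics.

Subtract expectations in Lemma A.2. Since $\mathbb ES=0$ and $\mathbb E|\mathbb E^*R^*|\le\mathbb E|R^*|$,

$$\sqrt n(\hat\theta-\mathbb E\hat\theta)=S+o_{L^1}(1),\qquad\sqrt n(\hat\theta^*-\mathbb E^*\hat\theta^*)=S^*-\mathbb E^*S^*+o_{L^1}(1). \tag{10}$$

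By Markov's inequality, the $\mathbb P^*$-probability that the last remainder exceeds any $\epsilon>0$ in absolute value is $o_p(1)$.

Take a subsequence as in Lemma A.3. The law of the first variable in (10) tends to $N(0,\sigma^2)$. The $\mathbb P^*$-law of the second does so in probability. Their Lévy distance is therefore $o_p(1)$.

Under Assumption 3, $\sigma\ge\liminf\mathbb E|S|>0$. The limiting distribution function is then continuous, so the convergence is uniform in $x$. Every subsequence contains a subsequence of this kind, which proves (i).

For (ii), let $\bar f_t$ be the average of the functions $f_s$ over the circle containing $t$. Each $W_t^*$ is drawn uniformly from its circle, so $\mathbb E^*S^*=n^{-1/2}\sum_t\bar f_t(W_t)$. Lemma A.2 now gives

$$\sqrt n(\hat\theta-\mathbb E^*\hat\theta^*)=D+o_{L^1}(1),\qquad D=S-\mathbb E^*S^*=n^{-1/2}\sum_t(f_t-\bar f_t)(W_t). \tag{11}$$

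In case (ii) the scores do not vary along a circle, so $D=0$. Replacing $\mathbb E^*\hat\theta^*$ by $\hat\theta$ in (10) thus leaves the argument unchanged. □

We have seen that Assumption 3 implies $\liminf\sigma_n>0$. The converse follows from (10), Lemma A.3 and Fatou's lemma.

## Appendix B. Proofs of the results in Sections 3.2 and 3.3

Here $\Phi$ is the standard normal distribution function.

### B.1 Proof of Proposition 3.2

Take $m=0$, $T_0=n/2$ and $b=\lfloor n^{1/3}\rfloor$. Except in (e), the data are independent of $\mathcal F_0$.

Parts (a) and (b) use the following criterion: *if $\sigma_n$ and $\operatorname{Var}D$ stay away from zero, then (1) fails at $x=0$.* Indeed, the functions $f_t-\bar f_t$ are scores, so along a subsequence $D$ has a non-degenerate normal limit. By (10) and (11), $\mathbb P^*(\mathcal T^*\le\mathcal T)=\Phi(D/\sigma_n)+o_p(1)$, whereas $\mathbb P(\mathcal T\le\mathbb E\mathcal T)\to1/2$.

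**(a)** Let $G_t=0$, so that the weights are irrelevant, and let the $Y_t^o$ be independent Bernoulli$(1/2)$. For both statistics the scores are $0$ on $I_0$ and $2y-1$ on $I_1$. Thus $\sigma_n^2=1/2$, and under pooling $\operatorname{Var}D=1/4$.

**(b)** Let $G_t=(1,0)^\top$ and $Y_t^o=2+\varepsilon_t$, with independent fair signs $\varepsilon_t$. Use quadratic loss, $\eta=1/n$ and $\phi(x)=\log(1+e^x)$. Write $\omega=w_1(r)$, $v=2(1-\omega,-\omega)^\top$ and $d=((1-\omega)^2,\omega^2)^\top$. Then

$$h=(y-\omega)v-d,\qquad\partial v=-2\,(1,1)^\top\nabla\omega^\top,\qquad\partial\bar h=(2-\omega)\,\partial v .$$

For both statistics the scores on $I_1$ equal $4(2-\omega(\rho_{T_0}))\varepsilon_t$, so $\sigma_n$ stays away from zero. By (7), the scores on $I_0$ are $k_{n,t}\varepsilon_t$ with $k_{n,t}=a_0^\top Q_tv(\rho_{t-1})$.

Convergence of Euler's method gives $k_{n,t}-k(t/n)\to0$ uniformly. Here $k=z^\top v(\rho)$, and on $[0,1/2]$

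$$\dot\rho=\bar h(\rho),\qquad\dot z=-\partial\bar h(\rho)^\top z,$$

with $\rho(0)=0$ and $z(1/2)=-2(2-\omega)\nabla\omega$ evaluated at $\rho(1/2)$. Differentiating,

$$\dot k=z^\top(\partial v\,\bar h-\partial\bar h\,v)=2(z_1+z_2)\,\nabla\omega^\top d .$$

Now $\nabla\omega=\omega(1-\omega)(\kappa_1,-\kappa_2)^\top$, where $\kappa_j$ is the value of $\phi''(x)/\phi'(x)=1/(1+e^x)$ at the $j$th coordinate of $\rho$. Since $\bar h_1-\bar h_2=3$, at time $1/2$ we have $\omega>1/2$ and $0<\kappa_1<\kappa_2$. Both factors of $\dot k(1/2)$ are therefore non-zero, and $k$ is not constant. Under the split scheme, $\operatorname{Var}D\to\int_0^{1/2}(k-\bar k)^2>0$, where $\bar k$ is the average of $k$.

**(c)** Let $G_t=0$. For $\mathcal T_A$ we use the squared-mean example of Babu (1984). Let the $Y_t^o$ be independent fair signs. Then $\mathcal T_A=Z^2$, where $Z=T_m^{-1/2}\sum_{t\in I_1}Y_t^o$, and $\mathbb P(\mathcal T_A-\mathbb E\mathcal T_A\le-2)=0$.

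With probability bounded away from zero, both period means lie in $[2T_m^{-1/2},3T_m^{-1/2}]$. On that event $Z$ and $\mathbb E^*Z^*$ lie in $[2,3]$, so $\mathcal T_A\ge4$ and $\mathbb E^*\mathcal T_A^*\ge4$. On the same event, Lemma A.3 applied to $Z$ gives $\mathbb P^*(\mathcal T_A^*\le1)\ge\Phi(-2)-\Phi(-4)-o_p(1)$. Hence (1) and (2) fail at $x=-2$.

For $\mathcal T_S$, let $Y_t^o=(1+\zeta_t-\zeta_{t-1})^{1/2}$, with independent Bernoulli$(1/2)$ variables $\zeta_t$. The sum defining $\mathcal T_S$ telescopes, so its law has an atom of mass $1/2$.

In contrast, $\sum_{t\in I_1}((Y_t^{o*})^2-1)$ consists of order $n/b$ conditionally independent terms, each bounded by $2$. A full block has conditional variance $|J|^{-1}\sum_j(\zeta_{j+b}-\zeta_j)^2+O(b/n)$, where the sum runs over the arcs avoiding the seam. This tends to $1/2$ in probability, since each summand is independent of all but at most two others.

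By Lyapunov's theorem the standardized bootstrap law is asymptotically normal, so its largest atom is $o_p(1)$. The suprema in (1) and (2) are therefore at least $1/4-o_p(1)$.

**(d)** Let $p=1$ and $Y_t^o=1$. Let the $G_t$ be independent, equal to $0$ with probability $1/2$ and otherwise uniform on $(0,1)$. On the event $G_1>0=G_2=\dots=G_{T_0}$ we have $\hat w=1/G_1$, so $\mathbb E\hat w^2=\infty$. Both statistics satisfy $\mathbb E[\mathcal T\mid\hat w]\ge\hat w^2\operatorname{Var}G_1$.

**(e)** Take $Y_t^o$ as in (a), $p=1$ and exponential weights. Let the learner be the constant $0$ or $2$, according to a fair coin in $\mathcal F_0$. For both statistics, $\hat\theta$ minus its unconditional mean tends to $\pm1$. However, $\hat\theta^*-\hat\theta$ and $\hat\theta^*-\mathbb E^*\hat\theta^*$ tend to $0$ in probability. □

### B.2 Proof of Corollary 3.3

Under pooling, $\bar f_t=\bar f$ does not depend on $t$, and

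$$\operatorname{Cov}(D,\mathbb E^*S^*)=\frac1n\sum_k\sum_t\mathbb E\big[(f_t-\bar f)(W_t)\,\bar f(W_{t+k})\big],$$

where $1\le t\le n$ and $1\le t+k\le n$. Fix $k$. If all $n$ values of $t$ occurred, each with the stationary lag-$k$ law, the inner sum would vanish because $\sum_t(f_t-\bar f)=0$. At most $2|k|$ terms are missing or straddle the deleted dates, and each is $O(\beta(|k|))$. The covariance is therefore $O(1/n)$. Since $S=D+\mathbb E^*S^*$, it follows that $\operatorname{Var}D\le\sigma_n^2+o(1)$.

By Lemma A.3, every subsequence has a further one along which $\sigma_n\to\sigma>0$ and $D$ converges in law to $N(0,\tau^2)$ with $\tau\le\sigma$. By (10) and (11), the test rejects when $D>\sigma\Phi^{-1}(1-\alpha)+o_p(1)$. As $\Phi^{-1}(1-\alpha)>0$, the limiting rejection probability is at most $\alpha$. □

In example (a), $\sigma/\tau=\sqrt2$, so the limiting size at $\alpha=0.05$ is $1-\Phi(\sqrt2\,\Phi^{-1}(0.95))\approx0.01$.
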